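\documentclass[10pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Differentially algebraic Fox $H$-functions]{Classification of the differentially algebraic Fox $H$-functions, with applications to generalized Linnik densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Linnik densities, like many other probability densities, are Fox $H$-functions, that is, Mellin--Barnes integrals of quotients of gamma functions $\Gamma(c+Cs)$ with complex shifts $c$ and real slopes $C$. We determine all Fox $H$-functions that satisfy an algebraic differential equation, by a criterion on the gamma factors. Either the integral is a finite sum of hypergeometric integrals and satisfies a linear equation, or it comes from Lambert's series for the trinomial equation $y=1+zy^{\theta}$. The criterion is applied to convergent power series whose coefficients are gamma quotients with positive slopes, to products of powers of gamma random variables, and to the multivariate generalized Linnik densities.
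\end{abstract}
\maketitle

\section{Introduction}

In 1995, Kotz, Ostrovskii and Hayfavi \cite{KOH} found that the analytic structure of Linnik's probability density, whose characteristic function is $(1+|t|^{\alpha})^{-1}$, depends on the arithmetic of $\alpha$. Ostrovskii \cite{Os} treated several variables, and Erdo\u{g}an and Ostrovskii \cite{EO} treated arbitrary powers of the characteristic function. Lim and Teo \cite{LT} combined the two extensions. For $0<\alpha<2$ and $\nu>0$, they showed that the density $q_{\alpha,\nu,n}(\Vert\mathbf{x}\Vert)$ on $\R^n$ with characteristic function $(1+\Vert\boldsymbol{t}\Vert^{\alpha})^{-\nu}$ is given by
\begin{equation}\label{linnik}
q_{\alpha,\nu,n}(r)=\frac{r^{-n}}{\pi^{\frac n2}\Gamma(\nu)}\,\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}
\Gamma(-s)\Gamma(\nu+s)\frac{\Gamma\left(\frac{n+\alpha s}{2}\right)}{\Gamma\left(-\frac{\alpha s}{2}\right)}\left(\frac r2\right)^{-\alpha s}ds,
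\end{equation}
where $-\min\{\nu,1/\alpha\}<c<0$. Two arithmetic progressions of poles lie to the left of the contour. Under Diophantine conditions they give a representation
\begin{equation}\label{entire}
q_{\alpha,\nu,n}(r)=r^{\alpha\nu-n}\mathcal{A}_1(r^{\alpha})+\mathcal{A}_2(r^2)
\end{equation}
with entire functions $\mathcal{A}_1$ and $\mathcal{A}_2$. For a dense set of parameters both series diverge.

Such representations are sought because no closed form is available, and this situation is not special to Linnik's laws. The integral \eqref{linnik} is a Fox $H$-function \cite{Fox,Br64}. So are the Mittag-Leffler and Wright functions and the densities with moments of Gamma type surveyed by Janson \cite{Ja}. When the slopes of the gamma factors are commensurable, an $H$-function reduces to hypergeometric functions; see \cite{Zo} for stable densities. One might guess that no closed form exists otherwise, but this is false. The free stable densities \cite{HSW} have elementary parametrizations for every index, and so has Lambert's series
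\begin{equation}\label{lambert}
\sum_{k=0}^{\infty}\binom{\beta+\theta k}{k}z^k=\frac{y^{\beta+1}}{\theta+(1-\theta)y},\hspace{1cm} y=1+zy^{\theta},
\end{equation}
for every real $\theta$ (see \cite[(5.61)]{GKP}).

A function is called \emph{differentially algebraic} if it satisfies a nontrivial polynomial relation with its variable and its derivatives, and \emph{differentially transcendental} otherwise. The elementary, hypergeometric, elliptic and Painlev\'e functions, with fixed parameters, are differentially algebraic. The property is preserved by arithmetic operations, composition, inversion, differentiation and indefinite integration \cite{Ru}. Differential transcendence therefore rules out a closed form in a very wide sense.

Our purpose is to decide, for every Fox $H$-function, whether it is differentially algebraic. The answer is Theorem \ref{main}. It says that the only examples are finite sums of hypergeometric integrals and the functions that come from \eqref{lambert}. The shifts may be complex, and no Diophantine condition is imposed on the real slopes.

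Several earlier results are close to this one. H\"older \cite{Ho} proved that the gamma function itself is differentially transcendental. His method and its Galois-theoretic form \cite{HS} rest on difference equations, and here they settle only one degenerate case, Proposition \ref{trig}. Flajolet, Gerhold and Salvy \cite{FGS} used Lindel\"of integrals to exclude \emph{linear} equations with polynomial coefficients for certain series with irrational slopes. Formal solutions of nonlinear equations are multisummable with rational levels \cite{Br92}. This principle is enough for examples that have a divergent expansion of irrational Gevrey order, such as the Mittag-Leffler function or \eqref{linnik} with irrational index, and we use the idea in Proposition \ref{gevrey}. It gives no information on integrals of Fuchsian type, among which the exceptions \eqref{lambert} lie. For commensurable slopes, Beukers and Heckman \cite{BH} determined the algebraic hypergeometric functions. Theorem \ref{main} may be viewed as an analogue of their classification for irrational slopes.

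Since the residue series may diverge, we do not base the proof on them. We attach to the integral a function on the real line, its spectrum, which records its singular points or its directions of fastest growth. The main point is that an algebraic differential equation limits how densely these can lie, and in the Fuchsian case it does so uniformly over all branches. An elementary argument then leads to the trinomial equation.

\section{Fox $H$-functions and their normal form}

Consider a finite product
\begin{equation*}
\Phi(s)=\prod_j\Gamma(c_j+C_js)^{\varepsilon_j},\hspace{1cm}c_j\in\C,\;\;C_j\in\R\setminus\{0\},\;\;\varepsilon_j=\pm1,
\end{equation*}
and put $\mu=\sum_j\varepsilon_jC_j$. The poles of $\Phi$ lie in a strip $|\im s|<Y$. Let $\mathcal{L}$ be a contour that avoids them, comes from $-\infty$ along $\im s=-Y$ and returns along $\im s=Y$. For $\mu\ge0$, the Fox $H$-function with kernel $\Phi$ is
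\begin{equation}\label{H}
H(x)=\frac1{2\pi i}\int_{\mathcal{L}}\Phi(s)x^{-s}ds .
\end{equation}
It is holomorphic on the Riemann surface of $\log x$ if $\mu>0$, and on the part where $|x|$ is small if $\mu=0$. The substitution $(s,x)\mapsto(-s,1/x)$ reduces the case $\mu<0$, and the case $\mu=0$ with $|x|$ large, to these. If $\Phi$ decays exponentially on vertical lines, the integral over such a line can be brought to the form \eqref{H}. For these facts see \cite{Br64}.

Put $t=\log x$ and $\partial=d/dt=x\,d/dx$. For a polynomial $P$ in $m+1$ variables, write $Jf=(f,\partial f,\dots,\partial^mf)$ and $P[f]=P(Jf)$. A function $f$ is differentially algebraic if and only if $P[f]=0$ for some $P\neq0$ with constant coefficients.

Changing $\mathcal{L}$ adds to $H$ finitely many terms $cx^{\lambda}\log^kx$. Multiplying $\Phi$ by a polynomial $p(s)$ replaces $H$ by $p(-\partial)H$. Hence the question whether $H$ is differentially algebraic is not affected by the choice of $\mathcal{L}$, by rescaling $s$, or by a factor $R(s)\rho^s$ in $\Phi$, where $R\ne0$ is rational and $\rho>0$. We write $\doteq$ for equality up to such a factor.

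By Gauss's multiplication formula we may assume that any two of the numbers $|C_j|$ are equal or incommensurable. Applying the reflection formula to the factors with $C_j>0$ gives the \emph{normal form}
\begin{equation}\label{normal}
\Phi\doteq\Psi Q,\hspace{1cm}\Psi(s)=\frac{\prod_j\Gamma(b_j-B_js)}{\prod_i\Gamma(a_i-A_is)},\hspace{0.5cm}A_i,B_j>0,
\end{equation}
where $Q$ is a quotient of products of sines $\sin\pi(a-As)$ with slopes $A>0$. In $\Psi$ we cancel all pairs with $A_i=B_j$ and $a_i-b_j\in\Z$, and in $Q$ we cancel all pairs of proportional sines. Note that $\mu=\sum A_i-\sum B_j$. The \emph{essential slopes} are the $A_i$, the $B_j$ and the slopes in the denominator of $Q$. If $Q$ has no denominator, $H$ is a finite sum of terms $cx^{\lambda}\log^kx$.

Write $X^{\omega}=e^{2\pi i\omega s}$, and let $\cE$ be the ring of finite linear combinations of the $X^{\omega}$, $\omega\in\R$.

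\begin{theorem}\label{main}
Let $\mu\ge0$, and suppose that the denominator of $Q$ in \eqref{normal} is not empty. Then $H$ is differentially algebraic if and only if one of the following holds.

\noindent I. All the essential slopes are commensurable.

\noindent II. $\Psi=1$ and $Q=\sum_kT_k/U_k$, where $T_k\in\cE$ and the $U_k$ are the factors of the denominator of $Q$ obtained by grouping its sines according to slope.

\noindent III. There are $T_1,T_2\in\cE$ and functions $u=a-As$, $v=b-Bs$, with $a,b\in\C$, $A,B>0$ and $A/B$ irrational, such that
\begin{equation}\label{IIIa}
\Psi\doteq\frac{\Gamma(u+v)}{\Gamma(u)\Gamma(v)},\hspace{1cm}Q=\frac{T_1}{\sin\pi u}+\frac{T_2}{\sin\pi v},
\end{equation}
or
\begin{equation}\label{IIIb}
\Psi\doteq\frac{\Gamma(u)\Gamma(v)}{\Gamma(u+v)},\hspace{1cm}Q=\frac{T_1\sin\pi u+T_2\sin\pi v}{\sin\pi(u+v)}.
\end{equation}
In cases I and II, $H$ satisfies a linear differential equation whose coefficients are polynomials in real powers of $x$.
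\end{theorem}

Cases II and III require $\mu=0$. Thus for $\mu\neq0$, an $H$-function that satisfies any algebraic differential equation satisfies a linear one.

We need a little more notation. A \emph{binomial} of exponent $A>0$ is an element $1-\zeta X^A$ of $\cE$ with $\zeta\neq0$. Every sine is a unit times a binomial:
\begin{equation}\label{sine}
2i\sin\pi(a-As)=e^{i\pi a}X^{-A/2}\left(1-e^{-2\pi ia}X^A\right).
\end{equation}
Let $\cF$ be the ring of fractions $T/U$, where $T\in\cE$ and $U$ is a product of binomials. Let $\cE_A$ be the subring in which all exponents of these binomials can be taken commensurable with $A$. With $\Psi$ we associate the fraction
\begin{equation}\label{K}
K(s)=\text{const}\cdot\frac{\prod_j\sin\pi(b_j-B_js)}{\prod_i\sin\pi(a_i-A_is)}
=X^{\mu/2}\,\frac{\prod_j(1-e^{-2\pi ib_j}X^{B_j})}{\prod_i(1-e^{-2\pi ia_i}X^{A_i})},
\end{equation}
so that $\Psi K$ is a constant multiple of $\prod_i\Gamma(1-a_i+A_is)/\prod_j\Gamma(1-b_j+B_js)$.

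Two nonproportional sines with the same slope have no common zero, and two sines with incommensurable slopes have at most one. So in $Q$, $K$ and $1/K$, all but finitely many zeros of the denominator are poles. This has two consequences. First, each of these three fractions lies in $\cE_A$ only if all slopes in its denominator are commensurable with $A$. Second, $K$ is constant only if $\Psi=1$. Applying this to a quotient, we see that $K$ determines $\Psi$ up to $\doteq$.

\begin{proposition}
The conditions of Theorem \ref{main} are sufficient, and its last assertion holds.
\end{proposition}
\begin{proof}
In cases I and II, $\Phi$ is a finite sum of functions $\Theta\doteq\Psi X^{\omega}/U$, where $U$ is a polynomial in $X^A$ and all slopes of $\Psi$ equal $A$. Hence $p_1(s+1/A)\Theta(s+1/A)=p_2(s)\Theta(s)$ for some nonzero polynomials $p_1,p_2$. A shift of the contour shows that $x^{1/A}p_1(-\partial)-p_2(-\partial)$ maps the integral of $\Theta$ to a finite sum of terms $cx^{\lambda}\log^kx$. A polynomial in $\partial$ annihilates this sum. So each summand of $H$ satisfies a linear equation of the stated kind, and therefore so does $H$.

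In case III, a factor $X^{\omega}$ only rotates $x$. By linearity and symmetry we may take $T_1=1$ and $T_2=0$. Then $\Phi\doteq\Gamma(\xi)\Gamma(\chi)/\Gamma(\xi+\chi)$, where $(\xi,\chi)$ is $(1-u,u+v)$ or $(1-u-v,v)$. Here $\xi$ has positive slope and $\chi$ has negative slope. For large $k$, the residue at $\xi=-k$ is a fixed multiple of $(-1)^k\binom{\chi-1}{k}$, and there $\chi-1=\beta+\theta k$ with constants $\beta,\theta$. Up to finitely many terms, the integral is therefore a constant times a power of $x$ times \eqref{lambert}, with $-z$ a power of $x$. This is differentially algebraic, because $y$ is the inverse of an elementary function.
\end{proof}

\section{The spectrum and integral representations}

From now on $Q$ may be any element of $\cF$. Expanding the binomials in geometric series gives
\begin{equation*}
Q=\sum_{\omega}Q^{\pm}(\omega)X^{\omega}\hspace{1cm}\text{for}\;\pm\im s\;\text{large}.
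\end{equation*}
The supports of $Q^+$ and $Q^-$ are locally finite. The first is bounded below and the second is bounded above. We call the function
\begin{equation*}
w_Q=Q^+-Q^-:\R\to\C
\end{equation*}
the \emph{spectrum} of $Q$. Let $\cE$ act on functions by $(X^{\sigma}w)(\omega)=w(\omega-\sigma)$. Then $Q\mapsto w_Q$ is $\cE$-linear, and its kernel is $\cE$. For example, the spectrum of $1/(1-\zeta X^A)$ equals $\zeta^k$ at $kA$, $k\in\Z$, and vanishes elsewhere.

More generally, suppose that the denominator of $Q$ consists of $r$ binomials of exponent $A$. Then $w_Q$ is carried by finitely many cosets of $A\Z$, and on each it satisfies a reversible linear recurrence of order $r$. So on each coset it either vanishes identically or never has $r$ consecutive zeros.

For $\eta\in\R$, let $Q_{\eta}=Q-\sum_{\omega<\eta}Q^+(\omega)X^{\omega}-\sum_{\omega\ge\eta}Q^-(\omega)X^{\omega}$. Then $Q-Q_\eta\in\cE$ and
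\begin{equation}\label{rep}
Q_{\eta}^+=w_Q\mathbf{1}_{[\eta,\infty)},\hspace{1cm}Q_{\eta}^-=-w_Q\mathbf{1}_{(-\infty,\eta)}.
\end{equation}

The following lemma is similar in nature to the periodic decomposition theorems of symbolic dynamics \cite{KS,HK}.

\begin{lemma}\label{sparse}
Let $Q=T/(U_1\cdots U_l)$, where $U_k$ is a product of binomials of exponent $D_k$ and the $D_k$ are pairwise incommensurable. If $\supp w_Q$ has $O(L)$ points in $[-L,L]$ as $L\to\infty$, then $Q=\sum_kT_k/U_k$ with $T_k\in\cE$.
\end{lemma}
\begin{proof}
Write $U=U_1\cdots U_l=\prod_{i=1}^r(1-\zeta_iX^{e_i})$ and $\Sigma=\supp w_Q$. Call a coset of $D_k\Z$ a \emph{line of type $k$}. Distinct lines have at most one common point. Put $C_1=1+\sum e_i$, and choose $C_2$ so that $\Sigma_N=\Sigma\cap[-C_1N,C_1N]$ has at most $C_2N$ points for all $N\ge1$.

Let $\omega\in\Sigma$ and $N\ge|\omega|$. For each $(n_1,\dots,n_r)\in\{1,\dots,N\}^r$, the product $\prod_i(1-\zeta_i^{n_i}X^{n_ie_i})$ is a multiple of $U$, so it annihilates $w_Q$. Hence $\omega-\sum_{i\in I}n_ie_i\in\Sigma_N$ for some nonempty set $I$. One set $I$ serves at least $2^{-r}N^r$ vectors. If it involved two incommensurable exponents, each point would arise from at most $N^{r-2}$ vectors, and we would have $2^{-r}N^2\le C_2N$. So for large $N$ it involves only one exponent. Each point arises from at most $N^{r-1}$ vectors, so some line through $\omega$ contains at least $2^{-r}N$ points of $\Sigma_N$.

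If finitely many lines did not cover $\Sigma$, we could choose $M>2^rC_2$ points of $\Sigma$ with no two on a common line. This would give $M2^{-r}N-M^2\le C_2N$ for all large $N$, which is false. So finitely many lines cover $\Sigma$, and hence also $\supp Q^+$.

Split $Q^+=z_1+\dots+z_l$, where $z_k$ is carried by finitely many lines of type $k$. The same is true of $Uz_k$. Since $\sum_kUz_k$ is the coefficient function of $T$, each $Uz_k$ has finite support.

Now let $z$ be carried by finitely many lines of type $k$ and have infinite support, and let $e/D_k$ be irrational. Among the lines of type $k$ on which $z$ has infinite support there is one, $\ell$, such that $\ell-e$ is not among them. Then $(1-\zeta X^e)z$ has infinite support on $\ell$. It follows that $U_kz_k$ already has finite support, so it is the coefficient function of some $T_k\in\cE$. Thus $T=\sum_kT_kU/U_k$.
\end{proof}

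Next we normalize the integral. After rescaling $s$ we have $\mu=0$ or $\mu=1$. Choose $c\in\R$ and $Y>0$ so that all zeros of the sines in $K$ and of the denominator of the given $Q$ lie in $|\im s|<Y$ and off the line $\re s=c$. All fractions used below have their poles among these zeros. Put
\begin{equation*}
G(s)=p(s)\rho^s\Psi(s),\hspace{1cm}\rho=\prod_jB_j^{B_j}\Big/\prod_iA_i^{A_i},
\end{equation*}
where the polynomial $p\neq0$ is chosen so that $G$ has no pole in $\re s\le c$ and $GK$ has no pole in $\re s\ge c$. Stirling's formula gives
\begin{equation}\label{Gbound}
|G(s)|\le C(1+|s|)^Me^{\frac{\pi\mu}{2}|\im s|},\hspace{1cm}\re s\le c.
\end{equation}
If $\mu=0$, it also shows that $GK$ has polynomial growth in $\re s\ge c$. If $\mu=1$, it gives constants $\gamma_1,\gamma_2\neq0$ and $\delta_1,\delta_2$ such that, as $|s|\to\infty$,
\begin{equation}\label{stirling}
G(s)\sim\frac{\gamma_1}{\Gamma(\delta_1-s)}\quad(\re s\le c),\hspace{1cm}G(s)K(s)\sim\gamma_2\Gamma(\delta_2+s)\quad(\re s\ge c).
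\end{equation}
Take for $\mathcal{L}$ the boundary of the half-strip $\re s\le c$, $|\im s|\le Y$, and define
\begin{equation*}
h_Q(t)=\frac1{2\pi i}\int_{\mathcal{L}}G(s)Q(s)e^{-st}ds,\hspace{1cm}\phi(t)=\frac1{2\pi i}\int_c^{-\infty}G(s)e^{-st}ds.
\end{equation*}
These functions are holomorphic in $\re t<0$ if $\mu=0$, and entire if $\mu=1$. We have $h_{X^{\omega}Q}(t)=h_Q(t-2\pi i\omega)$. For the fraction $Q$ in \eqref{normal}, $H$ is differentially algebraic if and only if $h_Q$ is.

\begin{lemma}\label{inj}
$h_Q=0$ if and only if $w_Q=0$.
\end{lemma}
\begin{proof}
If $w_Q=0$, then $Q\in\cE$, and $h_Q=0$ by Cauchy's theorem. Conversely, moving the vertical side of $\mathcal{L}$ to the left shows that the residues of $GQe^{-st}$ form an asymptotic expansion of $h_Q$ as $t\to-\infty$. So if $h_Q=0$, then $Q=T/U$ has no poles far to the left.

Let $1-\zeta X^A$ be a factor of $U$, with zeros $s_0+j/A$, $j\in\Z$. Write $T=(1-\zeta X^A)T'+T''$, where the exponents of $T''$ lie in $[0,A)$. Then $T''(s_0-j/A)=0$ for all large $j$. Distinct geometric sequences are linearly independent, so $T''=0$. Cancelling this factor and repeating, we get $Q\in\cE$.
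\end{proof}

The next lemma is a summation formula of Abel--Plana type.

\begin{lemma}\label{plana}
Let $\eta_2-\eta_1\ge\mu/2$. The function
\begin{equation*}
h_Q(t)-\sum_{\eta_1\le\omega\le\eta_2}w_Q(\omega)\phi(t-2\pi i\omega)
\end{equation*}
continues analytically to a neighbourhood of the strip $2\pi\eta_1+\frac{\pi\mu}{2}\le\im t\le2\pi\eta_2-\frac{\pi\mu}{2}$. In this strip it is $O(e^{-c\re t})$, and so is each of its derivatives.
\end{lemma}
\begin{proof}
Replace $Q$ by $Q_{\eta_1}$ and cut $\mathcal{L}$ at $s=c$. On the upper half write $Q_{\eta_1}=\sum_{\eta_1\le\omega\le\eta_2}w_Q(\omega)X^{\omega}+Q'$. The finite sum produces the terms with $\phi$. By \eqref{rep}, there is $\epsilon>0$ such that $Q'=O(|X^{\eta_2+\epsilon}|)$ for $\im s\ge Y$ and $Q_{\eta_1}=O(|X^{\eta_1-\epsilon}|)$ for $\im s\le-Y$. So if $\re t<0$ and $t$ is near the strip, \eqref{Gbound} allows us to move the two remaining integrals to the two halves of the line $\re s=c$. There they converge exponentially for every value of $\re t$, which gives the continuation and the bounds.
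\end{proof}

\section{Necessity of the conditions}

The cases $\mu=0$ and $\mu=1$ need different arguments. The first uses analytic continuation and the second uses growth at infinity.

\subsection{$\mu=0$}
We first show that the solutions of an algebraic differential equation cannot contain the vertices of a parallelepiped of high dimension.

\begin{lemma}\label{cube}
Let $P$ be a polynomial of degree $d\ge1$ in $m+1$ variables. Let $f,g_1,\dots,g_N$ be holomorphic in a domain, with $g_1,\dots,g_N$ linearly independent. If $P\left[f+\sum_{i\in I}g_i\right]=0$ for every $I\subset\{1,\dots,N\}$, then $N<m+d$.
\end{lemma}
\begin{proof}
Suppose that $N\ge m+d$. Let $\Pi\neq0$ be the symmetric $d$-linear form on $\C^{m+1}$ associated with the part of $P$ of degree $d$. Taking $d$-fold differences gives $\Pi(Jg_{i_1},\dots,Jg_{i_d})=0$ for all distinct $i_1,\dots,i_d$. Fix a point at which the Wronskians of all sets of $m+1$ functions $g_i$ are nonzero. At this point any $m+1$ of the vectors $Jg_i$ form a basis. Given $i_1,\dots,i_{d-1}$, there remain at least $m+1$ choices of $i_d$, so the last argument of $\Pi$ can be replaced by an arbitrary vector. Treating the other arguments in turn gives $\Pi=0$, a contradiction.
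\end{proof}

Let $\kappa=w_K$. The \emph{move at $\omega$} is the operation
\begin{equation}\label{move}
z\longmapsto z-z(\omega)X^{\omega}\kappa
\end{equation}
on spectra. The next lemma adapts to arbitrary slopes the Mellin--Barnes computation of hypergeometric monodromy (see \cite{Be}).

\begin{lemma}\label{cont}
Let $\mu=0$. If $w_{\tilde Q}$ is obtained from $w_Q$ by a move, then $h_{\tilde Q}$ is an analytic continuation of $h_Q$.
\end{lemma}
\begin{proof}
Define $h^{\mathrm r}_Q$ like $h_Q$, using the boundary of the half-strip $\re s\ge c$, $|\im s|\le Y$, with its vertical side directed upwards. Since $1/K$ is bounded for $|\im s|\ge Y$, the function $G$ has polynomial growth there. So $h^{\mathrm r}_Q$ is holomorphic in $\re t>0$. It vanishes for $Q\in\cE K$, because $GK$ has no pole in $\re s\ge c$.

Say that $Q$ is \emph{split at $\eta$} if $\supp Q^+\subset(\eta,\infty)$ and $\supp Q^-\subset(-\infty,\eta)$. In that case the integral over $\re s=c$ converges in a horizontal strip around $\im t=2\pi\eta$. It equals $h_Q$ for $\re t<0$ and $h_Q^{\mathrm r}$ for $\re t>0$, so these two functions continue each other.

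Let the move be at $\omega$. By Lemma \ref{inj} we may assume that $Q=Q_{\omega}$ and $\tilde Q=Q-w_Q(\omega)X^{\omega}K$. By \eqref{K}, $K^+(0)=1$, $\supp K^+\subset[0,\infty)$ and $\supp K^-\subset(-\infty,0]$. Together with \eqref{rep}, this shows that $Q$ is split at $\omega-\epsilon$ and $\tilde Q$ is split at $\omega+\epsilon$, for small $\epsilon>0$. Since $h^{\mathrm r}_{\tilde Q}=h^{\mathrm r}_Q$, the lemma follows.
\end{proof}

\begin{proposition}\label{fuchs}
Let $\mu=0$, $\Psi\neq1$ and $Q\notin\cE$. If $h_Q$ is differentially algebraic, then one of the following holds.

\noindent (i) $K$ and $Q$ belong to $\cE_A$ for some $A>0$.

\noindent (ii) There are binomials $1-\zeta X^A$ and $1-\zeta'X^B$, with $A/B$ irrational, such that
\begin{equation*}
K=\frac{1-\zeta\zeta'X^{A+B}}{(1-\zeta X^A)(1-\zeta'X^B)},\hspace{1cm}Q\in\frac{\cE}{1-\zeta X^A}+\frac{\cE}{1-\zeta'X^B}.
\end{equation*}
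\end{proposition}
\begin{proof}
Put $w=w_Q\ne0$. Since $K$ has poles, $\kappa\neq0$. Call a spectrum \emph{reachable} if it is obtained from $w$ by finitely many moves. By Lemma \ref{cont}, the functions belonging to reachable spectra all satisfy one equation, say of order $m$ and degree $d$.

\emph{Step 1: a uniform bound.} Fix $\omega_*\in\supp\kappa$. Choose $\delta>0$ so that $\kappa(\sigma)=\kappa(\omega_*+\sigma)=0$ for $0<|\sigma|\le\delta$. Let $z$ be reachable, and let $\omega_1,\dots,\omega_N$ be distinct points of $\supp z$ in an interval of length $\delta$. A move at one of these points does not change the values at the others. So all the spectra $z-\sum_{i\in I}z(\omega_i)X^{\omega_i}\kappa$ are reachable. Evaluation at the points $\omega_*+\omega_i$ shows that the $X^{\omega_i}\kappa$ are linearly independent. Lemmas \ref{inj} and \ref{cube} now give $N<m+d$.

All reachable spectra belong to fractions with one denominator, the product of those of $Q$ and $K$. After factoring its binomials, write it as $U_1\cdots U_l$ as in Lemma \ref{sparse}. By that lemma, each reachable $z$ is a sum $z_1+\dots+z_l$, where $z_k$ is the spectrum of a fraction with denominator $U_k$. The decomposition is unique, since a nonzero $z_k$ has infinite support. By the \emph{lines of $z$} we mean, for all $k$, the lines of type $k$ on which $z_k$ does not vanish identically. Because of the recurrence, each of them carries a set of points of $\supp z$ whose lower density is at least a fixed positive number. Hence
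\begin{equation}\label{bounded}
\text{the number of lines of a reachable spectrum is bounded.}
\end{equation}
By \eqref{move} with $z=w$ and $w(\omega)\ne0$, the spectrum $\kappa$ also has such a decomposition. Let $\mathcal{C}=\{k:\kappa_k\neq0\}$.

We shall use the following observation repeatedly. The support of a nonzero component of type $k$ is infinite, and only finitely many of its points lie on any given finite family of lines of other types.

\emph{Step 2: if $\mathcal{C}$ contains some $j\neq k$, then $w_k\in\cE\kappa_k$.} Start from $z=w$. As long as $z_k\neq0$, we can choose $\omega\in\supp z_k$ so that $z(\omega)\neq0$ and no line of $X^{\omega}\kappa_j$ is a line of $z$. The move at $\omega$ increases the number of lines of type $j$, and it changes $z_k$ by an element of $\cE\kappa_k$. By \eqref{bounded} the process stops, necessarily with $z_k=0$. This proves the claim.

If $\mathcal{C}=\{j\}$, it follows that $w_k=0$ for all $k\ne j$, and (i) holds. From now on let $|\mathcal{C}|\ge2$.

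\emph{Step 3: an identity for $\kappa_k$.} For $k\in\mathcal{C}$, let $\Lambda_k$ be a finite union of lines of type $k$ that contains both $\supp\kappa_k$ and $\supp\kappa_k+\supp\kappa_k$. A \emph{state of type $k$} is a reachable spectrum written in the form
\begin{equation*}
z=y+\gamma X^{\omega}\kappa_k,\hspace{1cm}\gamma\neq0,\hspace{0.5cm}y_k=0\;\text{ on }\;\omega+\Lambda_k.
\end{equation*}
Its \emph{size} is the number of lines of $y$. States exist: if $w_j\neq0$ and $k\in\mathcal{C}\setminus\{j\}$, the move at all but finitely many points of $\supp w_j$ turns $w$ into a state of type $k$. By \eqref{bounded} the sizes of states are bounded.

Take a state of type $k$. For all but finitely many $\sigma\in\supp\kappa_k$ we have $z(\omega+\sigma)=\gamma\kappa_k(\sigma)$, and $y_j=0$ on $\omega+\sigma+\Lambda_j$ for all $j\in\mathcal{C}\setminus\{k\}$. The move at $\omega+\sigma$ then gives
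\begin{equation}\label{trans}
y+\gamma X^{\omega}\bigl[\kappa_k-\kappa_k(\sigma)X^{\sigma}\kappa_k\bigr]-\gamma\kappa_k(\sigma)\sum_{j\in\mathcal{C}\setminus\{k\}}X^{\omega+\sigma}\kappa_j .
\end{equation}
None of the terms added to $y$ has a line in common with $y$. So for any $j\in\mathcal{C}\setminus\{k\}$, singling out the term with $\kappa_j$ makes \eqref{trans} a state of type $j$ whose size is at least that of $z$. The size is strictly larger if $|\mathcal{C}|\ge3$ or if the bracket is nonzero.

Starting from a state of maximal size, we first see that there are states of maximal size of every type in $\mathcal{C}$. We then conclude that $|\mathcal{C}|=2$ and that, for each $k\in\mathcal{C}$,
\begin{equation}\label{eigen}
\kappa_k=\kappa_k(\sigma)X^{\sigma}\kappa_k\hspace{1cm}\text{for all but finitely many }\sigma\in\supp\kappa_k.
\end{equation}

\emph{Step 4: conclusion.} For $k\in\mathcal C$, let $S$ be the group of those $\sigma\in\R$ for which $X^{\sigma}\kappa_k$ is proportional to $\kappa_k$. The support of $\kappa_k$ is infinite, locally finite and invariant under $S$. By \eqref{eigen}, all but finitely many of its points lie in $S$. Hence $\supp\kappa_k=S=A\Z$ for some $A>0$ commensurable with $D_k$, and $\kappa_k(jA)=\kappa_k(0)\zeta^j$ for some $\zeta\neq0$. Evaluating \eqref{eigen} at $\sigma$ gives $\kappa_k(0)=1$. So $\kappa_k$ is the spectrum of $1/(1-\zeta X^A)$.

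Applying this to both elements of $\mathcal{C}$, we find that
\begin{equation*}
K-\frac1{1-\zeta X^A}-\frac1{1-\zeta'X^B}\in\cE,
\end{equation*}
with $A/B$ irrational. This function is bounded as $\im s\to\pm\infty$ and tends to $-1$ as $\im s\to+\infty$. So it equals $-1$, which is the formula for $K$ in (ii). The assertion about $Q$ follows from Step 2.
\end{proof}

\begin{proposition}
The conditions of Theorem \ref{main} are necessary when $\mu=0$ and $\Psi\neq1$.
\end{proposition}
\begin{proof}
In case (ii) of Proposition \ref{fuchs}, formula \eqref{sine} shows that $K$ is proportional to $\sin\pi(u+v)/(\sin\pi u\sin\pi v)$ for suitable $u=a-As$ and $v=b-Bs$. Since $K$ determines $\Psi$, we get \eqref{IIIa}.

Suppose that (i) holds. The fraction $Q_0$ of \eqref{rep} is split at $-\epsilon$ for small $\epsilon>0$, so $h^{\mathrm r}_{Q_0}$ is nonzero and differentially algebraic. The substitution $(s,t)\mapsto(-s,-t)$ turns it into an integral of the original kind. In it $G$ is replaced by $(GK)(-s)$, $K$ by a multiple of $1/K(-s)$, and $Q$ by $(Q_0/K)(-s)$. We apply Proposition \ref{fuchs} again.

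If (i) holds a second time, then $1/K\in\cE_B$ for some $B$. So all the $A_i$ are commensurable with $A$ and all the $B_j$ with $B$. Since $\sum A_i=\sum B_j$ and $Q\in\cE_A$, we are in case I.

If (ii) holds, then for suitable $u$ and $v$ the fraction $K$ is proportional to $\sin\pi u\sin\pi v/\sin\pi(u+v)$, and $Q_0/K\in\cE/\sin\pi u+\cE/\sin\pi v$. This gives \eqref{IIIb} with $Q_0$ in place of $Q$. It also holds for $Q$, because $Q-Q_0\in\cE$ and $\sin\pi(u+v)\in\cE\sin\pi u+\cE\sin\pi v$.
\end{proof}

When $\Psi=1$ the moves are trivial. Here we use H\"older's classical argument \cite{Ho,HS}.

\begin{proposition}\label{trig}
If $\Psi=1$ and $H$ is differentially algebraic, then case II holds.
\end{proposition}
\begin{proof}
We may take $G=1$, so that $\phi(t)=e^{-ct}/(2\pi it)$. By Lemma \ref{plana}, $h_Q$ is meromorphic in $\C$, and its poles are the points $2\pi i\omega$ with $\omega\in\supp w_Q$. Let $\mathbb{K}$ be the field generated over $\C$ by $t$ and all $e^{\lambda t}$, $\lambda\in\C$. Its nonzero elements are quotients of entire functions of exponential type, so they have $O(L)$ zeros and poles in $|t|\le L$. If $Q$ has the decomposition of Lemma \ref{sparse}, the residues form finitely many geometric series, and $h_Q\in\mathbb{K}$.

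We prove that every $Q\in\cF$ with $h_Q$ differentially algebraic has this decomposition, by induction on the number of binomials in its denominator. Let $1-\zeta X^A$ be one of them. The fraction $(1-\zeta X^A)Q$ lies in $\cE$ or is covered by the induction hypothesis, so $h_Q(t)-\zeta h_Q(t-2\pi iA)\in\mathbb{K}$. Let $\tau$ be the shift $t\mapsto t-2\pi iA$, and put $f=e^{\lambda t}h_Q$ with $e^{-2\pi iA\lambda}=\zeta$. Then $\tau f=f+g$ with $g\in\mathbb{K}$.

Fix $m$ so that $Jf$ satisfies a polynomial relation, and order monomials by degree and then lexicographically. Let $P$ be the monic polynomial over $\mathbb{K}$ with $P(Jf)=0$ and with the least leading monomial. Let $P^{\tau}$ be obtained by shifting its coefficients. The polynomial $P^{\tau}(\mathbf{y}+Jg)$ vanishes at $\mathbf{y}=Jf$ and has the same leading term as $P(\mathbf{y})$, so the two are equal. A suitable partial derivative $\Lambda$ of $P$ has degree exactly one, and it inherits the identity $\Lambda^{\tau}(\mathbf{y}+Jg)=\Lambda(\mathbf{y})$.

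Hence the meromorphic function $\Lambda(Jf)$ has period $2\pi iA$, and so it has $O(L)$ poles on the segment $[-iL,iL]$. Every pole of $f$ is a pole of $\Lambda(Jf)$, unless it is a zero or pole of a nonzero coefficient of $\Lambda$. Thus $\supp w_Q$ has $O(L)$ points in $[-L,L]$, and Lemma \ref{sparse} applies.
\end{proof}

\subsection{$\mu=1$}
We return to the variable $x$ and put $H_Q(x)=h_Q(\log x)$, $F(x)=\phi(\log x)$ and $E=H_K$. By \eqref{stirling}, these functions and their derivatives are $O(e^{C|x|})$ when $|x|\ge1$ and $\arg x$ is bounded.

For fixed $\arg x\in(-\frac\pi2,\frac\pi2)$, move the path defining $F$, apart from a bounded piece, to the ray $s=-x\tau$, $\tau>0$. The exponential factor in the integrand becomes $e^{x(\tau-\tau\log\tau)}$, and Laplace's method gives
\begin{equation}\label{Fas}
\partial^jF(x)\sim-\frac{\gamma_1}{2\pi i}\,x^{1-\delta_1+j}e^x,\hspace{1cm}|x|\to\infty.
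\end{equation}
For $\arg x=\pm\frac\pi2$, use the ray $\arg(-s)=\pm\vartheta$ with $0<\vartheta<\frac\pi2$. This gives $\partial^jF(x)=O(|x|^Me^{|x|\cos\vartheta})$. So Lemma \ref{plana} on the interval $[\omega-\frac14,\omega+\frac14]$ yields, for all $\omega\in\R$, $j\ge0$ and $\eta>0$,
\begin{equation}\label{ray}
\partial^jH_Q(xe^{2\pi i\omega})=\sum_{|\epsilon|<1/4}w_Q(\omega+\epsilon)\,\partial^jF(xe^{-2\pi i\epsilon})+O(e^{\eta x}),\hspace{0.6cm}x\to+\infty.
\end{equation}

Since $K=O(e^{-\pi|\im s|})$ for $|\im s|\ge Y$, the contour defining $E(x)$ for $x>0$ can be replaced by any vertical line in $\re s\ge c$. The saddle point method on the line $\re s=x$ gives
\begin{equation}\label{Eas}
\partial^jE(x)\sim\gamma_2(-1)^jx^{\delta_2+j}e^{-x},\hspace{1cm}x\to+\infty.
\end{equation}
As before we write $\kappa=w_K$. By \eqref{K}, $\kappa(\frac12)=1$.

\begin{lemma}\label{carlson}
Let $P$ be homogeneous of degree $d$. Then $P[E]=0$ if and only if $P[F](x)=O(e^{(d-\eta)x})$ as $x\to+\infty$ for some $\eta>0$.
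\end{lemma}
\begin{proof}
By \eqref{ray} with $Q=K$ and $\omega=\frac12$, there is $\eta_0>0$ such that $P[E](xe^{i\pi})=P[F](x)+O(e^{(d-\eta_0)x})$. This proves one implication.

For the other, take $\eta\le\eta_0$ and put $f(x)=e^{(d-\eta/2)x}P[E](x)$. This function is of exponential type in the region $0\le\arg x\le\pi$, $|x|\ge1$. It decays exponentially on the negative axis by hypothesis, and on the positive axis by \eqref{Eas}. By the Phragm\'en--Lindel\"of principle, $e^{iCx}f(x)$ is bounded in the region for large $C$. The map $x\mapsto x+1/x$ turns it into a bounded holomorphic function in a half-plane whose logarithmic integral diverges. Hence $f=0$.
\end{proof}

\begin{proposition}\label{growth}
Let $\mu=1$ and $Q\notin\cE$. If $H_Q$ is differentially algebraic, then so is $E$, and all the $A_i$ are equal.
\end{proposition}
\begin{proof}
Let $P_{\mathrm{top}}$ be the part of highest degree of an equation for $H_Q$. Substitute \eqref{ray} into the equation, with $w_Q(\omega)\neq0$. The term $\epsilon=0$ dominates, so $P_{\mathrm{top}}$ satisfies the growth condition of Lemma \ref{carlson}. Thus $P_{\mathrm{top}}[E]=0$.

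Now let $P\neq0$ be a homogeneous polynomial of least degree $d$ with $P[E]=0$, and let $P_0,\dots,P_m$ be its first partial derivatives. By Lemma \ref{carlson}, $P[F]=O(e^{(d-\eta_0)x})$ for some $\eta_0\in(0,1)$. We claim that the gaps between consecutive points of $\supp\kappa$ are bounded below.

Suppose not. Then the gaps are not all equal, so a maximal run of equal short gaps has an endpoint. Hence there are points $\omega\in\supp\kappa$ that have a unique nearest neighbour $\omega+\epsilon$ in $\supp\kappa$, with $|\epsilon|$ arbitrarily small. Take one with $|\epsilon|<\frac14$ and $\re\xi>1-\eta_0$, where $\xi=e^{-2\pi i\epsilon}$. By \eqref{ray}, for some $\eta>0$,
\begin{equation*}
\partial^jE(xe^{2\pi i\omega})=\kappa(\omega)\,\partial^jF(x)+\kappa(\omega+\epsilon)\,\partial^jF(\xi x)+O\left(e^{(\re\xi-\eta)x}\right).
\end{equation*}
Insert this in $P[E]=0$ and expand about $\kappa(\omega)JF(x)$. The term of order zero, the terms of order at least two and the error terms are all $O(e^{(d-1+\re\xi-\eta')x})$ for some $\eta'>0$. Dividing by $F(\xi x)$ and using \eqref{Fas}, we obtain
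\begin{equation*}
\sum_{j=0}^m\left(\xi^j+o(1)\right)x^jP_j[F](x)=O\left(e^{(d-1-\eta'/2)x}\right).
\end{equation*}
Use this for $m+1$ different values of $\xi$. The matrix of the resulting linear system tends to an invertible Vandermonde matrix. So each $P_j$ satisfies the growth condition of Lemma \ref{carlson}, and $P_j[E]=0$ for all $j$. This contradicts the minimality of $d$ and proves the claim.

By Lemma \ref{sparse}, $\kappa$ is now a sum of components $\kappa_k$, each consisting of linear recurrent sequences on lines of type $k$. By the Skolem--Mahler--Lech theorem \cite{Le}, the zero set of such a sequence is the union of a finite set and finitely many arithmetic progressions. So if $\kappa_k\neq0$, then $\supp\kappa$ contains an increasing infinite arithmetic progression whose difference is a multiple of $D_k$. Two such progressions with incommensurable differences contain distinct points that are arbitrarily close. Hence only one component is nonzero, and $K\in\cE_A$ for some $A$. All the $A_i$ are therefore commensurable, and so equal.
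\end{proof}

\begin{proposition}\label{gevrey}
The conditions of Theorem \ref{main} are necessary when $\mu=1$.
\end{proposition}
\begin{proof}
Let $\mathcal{M}$ be the $\cE$-module generated by $1$, $1/K$ and $Q/K$. By Proposition \ref{growth} and the identity $H_1=0$, the function $H_{KZ}$ is differentially algebraic for every $Z\in\mathcal{M}$.

It is enough to show that $\mathcal{M}\subset\cE_1$. Indeed, $1/K\in\cE_1$ makes all the $B_j$ rational. The $A_i$ are equal and their sum is $1+\sum B_j$, so they are rational too. Then $K\in\cE_1$ and $Q=K\cdot Q/K\in\cE_1$, which is case I.

Suppose that some $Z\in\mathcal{M}$ is not in $\cE_1$. Multiply it by all the binomials of rational exponent in its denominator, and then by the others one at a time, stopping just before the product enters $\cE$. This gives an element $Z_1=T/(1-\zeta X^B)$ of $\mathcal{M}\setminus\cE$ with $B$ irrational. After adding an element of $\cE$ and multiplying by a unit, we may assume that all exponents of $T-1$ lie in $(0,B)$. Put $Z_2=Z_1-1$. Both fractions are bounded for $|\im s|\ge Y$. Moreover, $Z_1$ decays exponentially as $\im s\to-\infty$, and $Z_2$ does so as $\im s\to+\infty$. Hence, for some $\epsilon>0$,
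\begin{equation}\label{vertical}
H_{KZ_k}(x)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}G(s)K(s)Z_k(s)x^{-s}ds,\hspace{1cm}k=1,2,
\end{equation}
in the sectors $-\frac\pi2-\epsilon<\arg x<\frac\pi2$ and $-\frac\pi2<\arg x<\frac\pi2+\epsilon$ respectively.

To the right of the contour, the two integrands have at most simple poles, at the zeros $\lambda+j/B$, $j\ge0$, of $1-\zeta X^B$. Their residues are the same. Move the contour to the line $\re s=\re\lambda+(N+\frac12)/B$, on which $|1-\zeta X^B|=1+|\zeta X^B|$. By \eqref{stirling}, $|GK|\le C|\Gamma(s+M)|$ in $\re s\ge c$ for a large real $M$. Rotating the path in Euler's integral gives
\begin{equation*}
|\Gamma(\sigma+iy)|\le\Gamma(\sigma)(\cos\vartheta)^{-\sigma}e^{-\vartheta|y|},\hspace{1cm}\sigma>0,\;\;0\le\vartheta<\tfrac\pi2.
\end{equation*}
Take $\vartheta$ close to $\frac\pi2$ and include the last residue in the remainder. We find that the functions $f_k=x^{\lambda}H_{KZ_k}$ satisfy
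\begin{equation}\label{gev}
\Bigl|f_k(x)-\sum_{j<N}g_jx^{-j/B}\Bigr|\le C^{N+1}\Gamma\left(1+\tfrac NB\right)|x|^{-N/B},\hspace{1cm}N\ge0,\;\;|x|\ge1,
\end{equation}
on each closed subsector, with the same series $\hat f=\sum_jg_jx^{-j/B}$.

We use the following standard facts \cite[Chapter 4]{Ba}. The functions that have an expansion \eqref{gev} in a given sector form a differential algebra, and taking the expansion is a homomorphism. By Watson's lemma, this homomorphism is injective if the opening in $\arg x$ exceeds $\pi$, as it does here. So $f_1$, $f_2$ and $\hat f$ satisfy the same equations $P[f]=0$.

Choose such a $P\neq0$ of least degree, with first partial derivatives $P_j$. Then the series $P_j[\hat f]$ are not all zero. Since $f_1-f_2=x^{\lambda}E$, subtracting the two equations on the positive axis gives
\begin{equation*}
\sum_{j=0}^mp_j(x)\,\frac{\partial^j(x^{\lambda}E)}{x^{\lambda}E}=0,\hspace{1cm}p_j=\int_0^1P_j\bigl[f_2+\tau(f_1-f_2)\bigr]d\tau.
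\end{equation*}
The coefficient $p_j$ has the asymptotic expansion $P_j[\hat f]$. If this series is zero, then by \eqref{Eas} the $j$th term decays faster than any power of $x$. Otherwise the $j$th term is asymptotic to a nonzero multiple of $x^{j-n_j/B}$ with $n_j\in\Z$. Since $B$ is irrational, these exponents are distinct, and the sum cannot vanish. This contradiction proves the proposition.
\end{proof}

The proof of Theorem \ref{main} is now complete.

\section{Closed forms of power series and probability densities}

We shall use the following remark. A homomorphism $\chi$ from the additive group $\R$ to $\C\setminus\{0\}$ defines a ring homomorphism $\cE\to\C$ by $X^{\omega}\mapsto\chi(\omega)$. Since $\C\setminus\{0\}$ is divisible, $\chi$ can be prescribed at any two incommensurable points. In particular, two binomials with incommensurable exponents generate a proper ideal of $\cE$.

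The first application covers the Fox--Wright series and the Mittag-Leffler functions with any number of indices.

\begin{corollary}\label{series}
Let
\begin{equation*}
\psi(k)=\frac{\prod_j\Gamma(b_j+B_jk)}{\prod_i\Gamma(a_i+A_ik)},\hspace{1cm}a_i,b_j\in\C,\;\;A_i,B_j>0,\;\;\sum A_i\ge\sum B_j,
\end{equation*}
and let $k_0$ be so large that $\psi$ has no pole on $[k_0,\infty)$. The series $\sum_{k\ge k_0}\psi(k)z^k$ is differentially algebraic if and only if, up to a factor $R(k)\rho^k$ with $R$ rational and $\rho>0$, one of the following holds.

\noindent I. $\psi$ is a quotient of the same kind with rational slopes.

\noindent II. $\psi(k)=\binom{\beta+\theta k}{Nk}$, where $\beta\in\C$, $N$ is a positive integer and $\theta>N$ is irrational.
\end{corollary}
\begin{proof}
Up to finitely many terms, the series is the $H$-function with kernel $\pi\psi(-s)/\sin\pi s$ at $x=-z$. So $Q=1/\sin\pi s$, and cases I and II of Theorem \ref{main} together give case I here.

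Suppose that \eqref{IIIa} holds. Then every integer is a zero of $\sin\pi u$ or of $\sin\pi v$. One of the slopes, say $B$, is irrational, so $\sin\pi v$ has at most one integer zero. Hence $A=N$ and $a$ are integers, and we obtain case II with $\theta=A+B$. Conversely, case II gives \eqref{IIIa} with $u=1-Ns$ and $v=\beta-(\theta-N)s$, because $\sin\pi Ns/\sin\pi s\in\cE$.

Suppose that \eqref{IIIb} holds. Then every integer is a zero of $\sin\pi(u+v)$. So $A+B=N$ and $a+b$ are integers, $A$ is irrational, and
\begin{equation*}
1+X+\dots+X^{N-1}\in\cE\sin\pi u+\cE\sin\pi v.
\end{equation*}
Take $\chi$ with $\chi(1)=1$ and $\chi(A)=e^{2\pi ia}$. By \eqref{sine} it annihilates both sines, but it maps the left side to $N$. So this case does not occur.
\end{proof}

For example, let $\theta>1$ be irrational. Comparing the fractions $K$ shows that
\begin{equation*}
\sum_{k\ge k_0}\frac{\Gamma(a+\theta k)}{\Gamma(b+(\theta-1)k)}\frac{z^k}{k!}
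\end{equation*}
is differentially algebraic if and only if $a-b$ is an integer. So the answer can depend on the shifts as well as on the slopes.

\begin{corollary}
Let $\gamma_1,\dots,\gamma_N$ be independent gamma random variables, and let $C_1,\dots,C_N$ be nonzero real numbers. The density of $\gamma_1^{C_1}\cdots\gamma_N^{C_N}$ is differentially algebraic on $(0,\infty)$ if and only if all the ratios $C_i/C_j$ are rational.
\end{corollary}
\begin{proof}
The density is real analytic. Up to scaling it is a multiple of $x^{-1}H(x)$, with $\Phi(s)=\prod_j\Gamma(c_j+C_js)$ and $c_j$ the shape parameters. Passing to the reciprocal if necessary, we may assume that $\mu\ge0$. In the normal form $Q=1/U$, where $U$ is nonempty and is divisible by the denominator of $K$. Every $|C_j|$ is commensurable with an essential slope, so case I is the stated condition. In case II with at least two slopes, and in case III, clearing denominators would put $1$ in an ideal generated by two binomials with incommensurable exponents. This is impossible.
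\end{proof}

Finally we return to the densities studied in \cite{LT}.

\begin{corollary}
Let $0<\alpha<2$, $\nu>0$ and $n\ge1$.

\noindent I. The function $q_{\alpha,\nu,n}$ is differentially algebraic if and only if $\alpha$ is rational.

\noindent II. Suppose that $\alpha$ is irrational and that \eqref{entire} holds with entire functions $\mathcal{A}_1$ and $\mathcal{A}_2$. Then $\mathcal{A}_1$ is differentially transcendental. If $\nu$ is not an integer, so is $\mathcal{A}_2$.
\end{corollary}
\begin{proof}
The kernel in \eqref{linnik} has $\mu=\alpha>0$, so only case I of Theorem \ref{main} can occur. It does occur for rational $\alpha$. For irrational $\alpha$,
\begin{equation*}
\Psi\doteq\frac{\Gamma(-s)}{\Gamma(1-\nu-s)\,\Gamma\left(-\frac{\alpha s}{2}\right)\Gamma\left(1-\frac{n+\alpha s}{2}\right)},\hspace{0.8cm}
Q=\frac1{\sin\pi(\nu+s)\,\sin\frac{\pi(n+\alpha s)}{2}},
\end{equation*}
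so both $1$ and $\alpha/2$ are essential slopes. This proves I.

Multiplying the kernel by $\sin\frac{\pi(n+\alpha s)}{2}$ replaces $H$ by a combination of two of its rotations, in which the term with $\mathcal{A}_2$ cancels. The result would be differentially algebraic if $\mathcal{A}_1$ were. But it is again an $H$-function with $\mu=\alpha$ and essential slopes $1$ and $\alpha/2$. Likewise, the factor $\sin\pi(\nu+s)$ removes the term with $\mathcal{A}_1$. If $\nu$ is not an integer, the factors of slope $1$ in $\Psi$ do not cancel, so both slopes remain essential. This proves II.
\end{proof}

Thus the convergence of the series in \eqref{entire} depends on how well the parameters can be approximated by rationals, whereas the existence of an algebraic differential equation depends only on whether $\alpha$ is rational.

\end{document}
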